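# A Short Convergence Proof of Distributed Newton's Method for Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the distributed Newton's method of Cao and Liu for minimizing a sum of node costs and link costs. Under their assumptions, namely that every local Hessian is Lipschitz continuous and lies between two positive multiples of the identity, we give a short proof of their global linear convergence theorem, with its full stepsize range and its rate. The spectral analysis of the approximate Hessian is replaced by two scalar inequalities read off from the inner recursion. The proof gives a larger stepsize range and a better rate, with a guarantee that is independent of the truncation order and depends on the network only through the initial optimality gap. We also prove their theorem on the quadratic convergence phase, after correcting two constants and an endpoint claim. An example shows that this second theorem is false with the constants as printed.**

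***Index Terms*—Decentralized optimization, linear convergence, matrix splitting, network cost minimization, Newton's method.**

## I. Introduction

Newton's method is attractive for ill-conditioned problems over networks, but the inverse of a sparse Hessian is usually dense, so a node cannot compute its part of the Newton step from its neighbors' data alone. A common remedy is to split the Hessian and run a few rounds of the associated linear iteration. This has been done for network utility maximization [4], network flow optimization [5], and penalized consensus optimization, where Mokhtari, Ling, and Ribeiro introduced the network Newton method [2], [3]. Cao and Liu [1] extended the last method to general node and link costs. Their first main theorem establishes global linear convergence, and their second describes a quadratic phase.

The analyses closest to ours are [1] and [2]. Both regard the search direction as the product of the gradient with a truncated matrix series, and both prepare the linear convergence theorem with five auxiliary results. These bound the splitting matrices, the spectral radius of the iteration matrix, an error matrix, the approximate inverse Hessian, and the Lipschitz modulus of the global Hessian.

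Short arguments are known for related statements. Bajović *et al.* [6] and Mansoori and Wei [7] analyze variants of network Newton through a quadratic upper bound on the objective. Their global results restrict the stepsize in terms of the conditioning, whereas the theorem of [1] admits every stepsize below one when the initial gap is small. Karimireddy, Stich, and Jaggi [8] give a short proof for the exact damped Newton's method under a stability condition on the Hessian. Their extension to inexact steps uses a trust region and takes the accuracy of the inner solver as a hypothesis.

In this article, we show that the linear convergence theorem of [1] needs no estimate of how fast the series converges. Under Assumptions 1 and 2 below, which are those of [1], our contributions are as follows.

1) We prove [1, Th. 1] from one elementary lemma and Taylor's formula. The proof uses no infinite series, matrix square root, spectral radius, or error matrix.
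2) The same proof enlarges the stepsize range and improves the rate (Theorem 1). In particular, the explicit dependence on the maximum degree in [1] can be removed.
3) We prove [1, Th. 2] with two corrected constants and a corrected endpoint case (Theorem 2), and we show that the printed constants cannot be kept in general (Remark 4).

Section II recalls the problem and the algorithm. Section III contains all the proofs. Section IV compares the argument with earlier ones, and Section V concludes the article.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, and $\|v\|_P^2=v^{\mathsf T}Pv$ for $P\succ0$. Recall that inversion reverses the order of positive definite matrices. Recall also that, if $\nabla^2\phi$ is $L$-Lipschitz, then over a step $v$ the second-order Taylor expansion of $\phi$ has error at most $L\|v\|^3/6$, and the first-order expansion of $\nabla\phi$ has error at most $L\|v\|^2/2$.

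## II. Problem Formulation and Algorithm

### A. Problem Formulation

Take a simple undirected graph on $n$ nodes. Let $\Omega_i$ be the set of neighbors of node $i$, and let $C=\max_i|\Omega_i|$. Node $i$ holds a vector $x_i\in\mathbb R^p$, and the network minimizes

$$F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j)=\sum_e\phi_e(x_e).\tag{1}$$

The last expression lists both kinds of cost together. The index $e$ is either a node $i$, with $\phi_e=f_i$ and $x_e=x_i$, or an ordered pair of neighbors $(i,j)$, with $\phi_e=g_{ij}$ and $x_e=(x_i,x_j)$.

*Assumption 1:* There are constants $0<m<M$ such that $mI\preceq\nabla^2\phi_e\preceq MI$ everywhere, for all $e$.

*Assumption 2:* There is a constant $L>0$ such that every $\nabla^2\phi_e$ is $L$-Lipschitz.

Thus $F$ is strongly convex and has a unique minimizer $x^*$.

### B. The Algorithm

At a point $x$, write $h=\nabla F(x)$ and $H=\nabla^2F(x)$. The method of [1] uses the splitting $H=D-B$, where $D$ is block diagonal with blocks

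$$D_{ii}=\nabla^2f_i(x_i)+2\sum_{j\in\Omega_i}\left[\nabla^2_{x_i}g_{ij}(x_i,x_j)+\nabla^2_{x_i}g_{ji}(x_j,x_i)\right].$$

The node costs cancel in $B=D-H$. Each link Hessian enters $D$ as twice its block diagonal part, so it enters $B$ with the signs of its off-diagonal blocks reversed. Hence

$$v^{\mathsf T}Hv=\sum_e v_e^{\mathsf T}\nabla^2\phi_e\,v_e,\qquad v^{\mathsf T}Bv=\sum_i\sum_{j\in\Omega_i}\begin{bmatrix}v_i\\-v_j\end{bmatrix}^{\mathsf T}\nabla^2g_{ij}\begin{bmatrix}v_i\\-v_j\end{bmatrix}.\tag{2}$$

Given an integer $K\ge0$, the search direction is $d=d^{(K)}$, where

$$d^{(0)}=-D^{-1}h,\qquad d^{(k+1)}=D^{-1}\big(Bd^{(k)}-h\big).\tag{3}$$

Each round of (3) requires one exchange between neighbors. With stepsize $\epsilon>0$, the iterates of [1, Algorithm 1] are $x_{t+1}=x_t+\epsilon d_t$. A time subscript on $h$, $D$, or $d$ means evaluation at that iterate, and $\Delta_t=F(x_t)-F(x^*)$.

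## III. Convergence Analysis

Assumptions 1 and 2 are in force throughout this section, except in Remark 2. The results of [1] are expressed through the constants

$$\gamma_1=\frac1{M(1+4C)},\qquad\eta=1-m\gamma_1,\qquad\gamma_2=\frac{1-\eta^{K+1}}{m(1-\eta)}.$$

With the abbreviation

$$A=\frac{L(1+2C)\gamma_2^3\,(2M(1+2C))^{3/2}\sqrt{\Delta_0}}{2m\gamma_1},$$

the stepsize condition [1, (25)] reads

$$0<\epsilon<1,\qquad A\epsilon^2<1,\tag{4}$$

and the rate [1, (27)] reads

$$\xi=1-m\gamma_1\epsilon\,(2-\epsilon-A\epsilon^2).\tag{5}$$

Theorem 1 of [1] states that (4) implies $0<\xi<1$ and $0\le\Delta_t\le\xi^t\Delta_0$ for all $t$.

### A. The Global Linear Convergence

The following lemma contains all that we need about the inner recursion. It says that $d$ has at least the descent slope of $d^{(0)}$, and that $d$ does not overshoot the minimum of the quadratic model along its own direction.

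*Lemma 1:* Let $D\succ0$, $B\succeq0$, and $H=D-B$. Let $d=d^{(K)}$ be given by (3), and put $\lambda=-h^{\mathsf T}d$. Then

$$\lambda\ge h^{\mathsf T}D^{-1}h\qquad\text{and}\qquad\lambda\ge d^{\mathsf T}Hd.\tag{6}$$

*Proof:* By (3), $d=-(u_0+\dots+u_K)$, where $Du_0=h$ and $Du_{k+1}=Bu_k$. Since

$$u_j^{\mathsf T}Du_{k+1}=u_j^{\mathsf T}Bu_k=u_{j+1}^{\mathsf T}Du_k,$$

the number $u_j^{\mathsf T}Du_k$ depends only on $j+k$. Call it $c_{j+k}$. All these numbers are nonnegative, because $c_{2k}=u_k^{\mathsf T}Du_k$ and $c_{2k+1}=u_k^{\mathsf T}Bu_k$. Thus $\lambda=c_0+\dots+c_K\ge c_0=h^{\mathsf T}D^{-1}h$. Next, summing $Hu_k=Du_k-Du_{k+1}$ gives

$$h+Hd=Du_{K+1}.\tag{7}$$

Multiplying by $-d^{\mathsf T}$, we get $\lambda-d^{\mathsf T}Hd=c_{K+1}+\dots+c_{2K+1}\ge0$. ∎

We can now prove the main theorem. Define

$$\sigma=\frac{m(1+2C)}{M(1+4C)}\in\Big(\frac m{2M},1\Big),\qquad a=\frac{L\sqrt{2M\Delta_0}}{3m^2}.$$

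*Theorem 1:* Let Assumptions 1 and 2 hold, let $K\ge0$, and let $\epsilon>0$ satisfy $\epsilon+a\epsilon^2<2$. Then, for all $t\ge0$,

$$0\le\Delta_{t+1}\le\zeta\Delta_t,\qquad\text{where }\ \zeta=1-\sigma\epsilon\,(2-\epsilon-a\epsilon^2)\in(0,1).\tag{8}$$

Every $\epsilon$ satisfying (4) is admissible, and for such $\epsilon$ we have $0<\zeta\le\xi<1$, so that $\Delta_t\le\xi^t\Delta_0$.

*Proof:* We measure vectors term by term, in the norm

$$\|v\|_W^2=\sum_e\|v_e\|^2,\qquad W=\operatorname{diag}\big((1+2|\Omega_i|)I_p\big).$$

By (2) and Assumption 1, at every point

$$mW\preceq H\preceq MW,\qquad0\preceq B\preceq M(W-I),\qquad H\preceq D\preceq M(2W-I)\preceq\frac m\sigma W.\tag{9}$$

The last inequality holds because $(1+4s)/(1+2s)$ increases with the degree $s$.

Fix $t$ with $\Delta_t\le\Delta_0$, and drop the subscript $t$. By (9), $F(x+v)-F(x)$ lies between $h^{\mathsf T}v+\frac m2\|v\|_W^2$ and $h^{\mathsf T}v+\frac M2\|v\|_W^2$. Minimizing all three expressions over $v$ gives

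$$2m\Delta\le\|h\|_{W^{-1}}^2\le2M\Delta.\tag{10}$$

Together with (9), (10), and the Cauchy–Schwarz inequality, Lemma 1 yields

$$\lambda\ge\frac\sigma m\|h\|_{W^{-1}}^2\ge2\sigma\Delta,\qquad m\|d\|_W^2\le\lambda\le\sqrt{2M\Delta}\,\|d\|_W.\tag{11}$$

The second chain gives both $\|d\|_W^2\le\lambda/m$ and $\|d\|_W\le\sqrt{2M\Delta}/m$. Therefore

$$L\sum_e\|d_e\|^3\le L\|d\|_W^3\le3a\lambda.$$

Now apply Taylor's formula to each $\phi_e$, add the results, and use $d^{\mathsf T}Hd\le\lambda$:

$$\begin{aligned}F(x+\epsilon d)-F(x)&\le-\epsilon\lambda+\frac{\epsilon^2}2d^{\mathsf T}Hd+\frac{L\epsilon^3}6\sum_e\|d_e\|^3\\&\le-\frac{\epsilon\lambda}2(2-\epsilon-a\epsilon^2)\le-(1-\zeta)\Delta.\end{aligned}$$

Here $0<1-\zeta\le\sigma\epsilon(2-\epsilon)\le\sigma<1$. Thus $\Delta_{t+1}\le\zeta\Delta_t\le\Delta_0$, and (8) follows by induction.

Finally, $\sigma\ge m\gamma_1$. Since $\gamma_2\ge1/m$ and $m\gamma_1\le1$, we also have $A\ge L(2M)^{3/2}\sqrt{\Delta_0}/(2m^3)\ge a$. Under (4), therefore, $2-\epsilon-a\epsilon^2\ge2-\epsilon-A\epsilon^2>0$, and comparing (5) with (8) gives $\zeta\le\xi<1$. ∎

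This completes the proof of [1, Th. 1]. Nothing below is needed for it.

*Remark 1:* Since $\sigma>m/(2M)$, Theorem 1 gives the rate $1-\frac m{2M}\epsilon(2-\epsilon-a\epsilon^2)$. Neither this rate nor the stepsize condition involves $K$, and the network enters them only through $\Delta_0$. The unit stepsize, which (4) excludes, is admissible whenever $a<1$.

*Remark 2:* The conclusion of [1, Th. 1] remains true if the lower bound on the link Hessians in Assumption 1 is weakened to $\nabla^2g_{ij}\succeq0$. Indeed, put $w=1+2C$. Then (2) still gives $mI\preceq H\preceq wMI$, $B\succeq0$, and $D\preceq I/\gamma_1$. Also $\sum_e\|d_e\|^3\le\|d\|\,\|d\|_W^2\le w\|d\|^3$. The argument following (9) thus applies with $(W,M,L,\sigma)$ replaced by $(I,wM,wL,m\gamma_1)$. This replaces $a$ by $w^{3/2}a\le A$, so (4) again implies $\Delta_t\le\xi^t\Delta_0$. The extension covers the link costs $\beta_{ij}\|x_i-x_j\|^2$ used in the experiments of [1], which do not satisfy Assumption 1. We do not claim Remark 1 in this setting.

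### B. The Quadratic Convergence Phase

In this subsection, $\epsilon$ satisfies (4), and $\mu_1,\mu_2$ are any constants with

$$\mu_1\ge\sqrt{3a\epsilon},\qquad\mu_2\ge\frac{L\epsilon^2}{2\sigma m^{3/2}}.\tag{12}$$

Remark 3 relates them to the constants of [1]. For $t\ge1$, define

$$r_t=\|h_t\|_{D_{t-1}^{-1}},\qquad\psi_t=(1-\epsilon+\epsilon\eta^{K+1})\big(1+\mu_1\xi^{(t-1)/4}\big).$$

We first prove the counterpart of [3, Lemma 2].

*Lemma 2:* Under (4) and (12), $r_{t+1}\le\psi_tr_t+\mu_2r_t^2$ for all $t\ge1$.

*Proof:* Quantities without a time subscript are taken at time $t$. By (7),

$$h_{t+1}=(1-\epsilon)h+\epsilon Du_{K+1}+\rho,\qquad\text{where }\ \rho=h_{t+1}-h-\epsilon Hd.$$

By (9), $H\succeq\sigma D$, so $0\preceq B\preceq(1-\sigma)D\preceq\eta D$. The map $D^{-1}B$ is self-adjoint in the inner product defined by $D$, and hence has norm at most $\eta$ there. Consequently $\|Du_{K+1}\|_{D^{-1}}=\|u_{K+1}\|_D\le\eta^{K+1}\|h\|_{D^{-1}}$. As $D\succeq mI$, we obtain

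$$r_{t+1}\le(1-\epsilon+\epsilon\eta^{K+1})\|h\|_{D^{-1}}+\|\rho\|/\sqrt m.\tag{13}$$

To bound the first term, put $\theta=L\|x_t-x_{t-1}\|/m$. By (11) and Theorem 1,

$$\theta\le\frac{L\epsilon\sqrt{2M\Delta_{t-1}}}{m^2}\le\mu_1^2\,\xi^{(t-1)/2}.$$

By Assumptions 1 and 2, each local Hessian at $x_{t-1}$ is at most $1+\theta$ times its value at $x_t$. This inequality passes to diagonal blocks, so $D_{t-1}\preceq(1+\theta)D$. Hence

$$\|h\|_{D^{-1}}\le\sqrt{1+\theta}\;r_t\le\big(1+\mu_1\xi^{(t-1)/4}\big)r_t.$$

To bound the second term, expand each $\nabla\phi_e$. For every unit vector $v$,

$$v^{\mathsf T}\rho\le\frac{L\epsilon^2}2\sum_e\|v_e\|\,\|d_e\|^2\le\frac{L\epsilon^2}2\|d\|_W^2.$$

Moreover, $m\|d\|_W^2\le\lambda\le r_t\|d\|_{D_{t-1}}\le r_t\sqrt{m/\sigma}\,\|d\|_W$, so $\|d\|_W^2\le r_t^2/(m\sigma)$. Thus $\|\rho\|/\sqrt m\le\mu_2r_t^2$. Substituting both bounds into (13) proves the lemma. ∎

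The passage from this recursion to a quadratic phase follows [3, Th. 2].

*Theorem 2:* Let Assumptions 1 and 2, (4), and (12) hold. Suppose that $1\le t_1\le t_2$, that $\psi_{t_1}<1$, and that

$$\sqrt{\psi_t}\,\big(1-\sqrt{\psi_t}\big)\le\mu_2r_t\le1-\sqrt{\psi_t}\qquad\text{for }t\in[t_1,t_2].\tag{14}$$

Put $\delta=\mu_2r_{t_1}/(1-\sqrt{\psi_{t_1}})$. Then

$$\Delta_t\le\frac{\delta^{2^{t-t_1}}}{\mu_2\sqrt{\gamma_1}}\,\|x_t-x^*\|\qquad\text{for }t\in[t_1,t_2+1].\tag{15}$$

Here $0\le\delta\le1$, and $\delta<1$ exactly when the right inequality of (14) is strict at $t_1$. Moreover, $x_t\to x^*$ and $r_t\to0$.

*Proof:* For $t\ge t_1$, the numbers $s_t=1-\sqrt{\psi_t}$ lie in $(0,1]$ and are nondecreasing. Put $z_t=\mu_2r_t/s_t$, so that $z_{t_1}=\delta$ and (14) reads $\sqrt{\psi_t}\le z_t\le1$. For $t\in[t_1,t_2]$, Lemma 2 gives

$$r_{t+1}\le(\psi_t+s_tz_t)\,r_t\le\big(\sqrt{\psi_t}+s_t\big)z_tr_t=z_tr_t.$$

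Hence $z_{t+1}\le z_t^2$, and so $\mu_2r_t\le z_t\le\delta^{2^{t-t_1}}$ on $[t_1,t_2+1]$. By convexity and $D_{t-1}\preceq I/\gamma_1$,

$$\Delta_t\le h_t^{\mathsf T}(x_t-x^*)\le r_t\|x_t-x^*\|/\sqrt{\gamma_1},$$

which proves (15). The limits follow from Theorem 1, since $m\|x_t-x^*\|^2\le2\Delta_t$ by strong convexity and $mr_t^2\le2M\Delta_t$ by (9) and (10). ∎

*Remark 3:* The constants printed in [1] are

$$\mu_1=\frac{[\epsilon L(1+4C)\gamma\gamma_2]^{1/2}\,[2M(1+2C)\Delta_0]^{1/4}}m,\qquad\mu_2=\frac{\epsilon^2L(1+2C)\gamma\gamma_2^2}{2\sqrt m},\tag{16}$$

with $\gamma=\gamma_1$. This appears to be a misprint for $\gamma=1/\gamma_1$, since the corresponding factor in [3, (32)] is in the denominator. With $\gamma=1/\gamma_1$, the constants (16) satisfy (12), because $\gamma_2\ge1/m\ge\gamma_1$ and $\sigma\ge m\gamma_1$. Theorem 2 therefore covers the corrected constants, and it covers the printed ones whenever $\gamma_1\ge1$. Also, [1] asserts $\delta<1$, which requires the right inequality of (14) to be strict at $t_1$, as it is in [3].

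*Remark 4:* With $\gamma=\gamma_1$, the bound (15) can fail. Take $n=p=1$, start at $x_0=10^{-3}$, and let $F=c\phi$, where $c>0$ and $\phi(x)=x^2+x-\sin x$. Then $x^*=0$ and $C=0$, and we may take $m=L=c$ and $M=3c$. Since $\gamma_2\le3/c$, we have $A\le\frac{81}2\,6^{3/2}\sqrt{\phi(x_0)}<1$. Thus (4) holds for all $\epsilon\in(0,1)$, all $K$, and all $c$. As $B=0$, the algorithm is the damped Newton's method for $\phi$.

Fix $c$, and let $K\to\infty$ and $\epsilon\uparrow1$. The first two iterates tend to the undamped Newton iterates $y_1,y_2$. These do not depend on $c$, and they are positive because $\phi'$ is increasing and strictly convex on $[0,x_0]$. Further,

$$\psi_1\to0,\qquad\mu_2\to\tfrac32c^{-5/2},\qquad r_1\to b\sqrt c,\qquad\text{where }\ b=\phi'(y_1)/\sqrt{\phi''(x_0)}>0.$$

For large $c$, the limit of $\mu_2r_1$ lies in $(0,1)$, so (14) eventually holds strictly with $t_1=t_2=1$. If (15) held at $t=2$, passing to the limit would give

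$$c\,\phi(y_2)\le\frac{3\sqrt3\,b^2y_2}{2c},$$

which is false for large $c$.

## IV. Comparison With Earlier Proofs

The table lists the auxiliary results stated for linear convergence in [1], each of which has a counterpart in [2]. The proofs of [1] are in a supplement that we have not consulted, so the comparison concerns the results stated in the article.

| Auxiliary result in [1] | Role in the proof of Theorem 1 |
|---|---|
| Lemma 1: bounds on $B$, $H$, $D$ | Kept as (9), read off from (2) |
| Lemma 2: spectral radius of $D^{-1/2}BD^{-1/2}$ | Not needed |
| Lemma 3: two-sided bound on the error matrix | Upper bound not needed; lower bound replaced by (6) |
| Lemma 4: two-sided bound on the approximate inverse Hessian | Upper bound not needed; lower bound replaced by (6) |
| Lemma 5: Lipschitz modulus of the global Hessian | Not needed |

Two observations account for the savings. First, the inequality $d^{\mathsf T}Hd\le\lambda$ controls the length of the step as well as the quadratic Taylor term. It therefore controls the cubic term too, and no geometric series has to be summed. The constants $\eta$ and $\gamma_2$ enter the proof of Theorem 1 only in the final comparison with (4) and (5). Second, expanding each local cost separately avoids a Lipschitz estimate for the global Hessian, and measuring vectors in the matching norm keeps the degree out of the remainder.

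The remaining ingredients are classical. The combination of a cubic Taylor bound, gradient inequalities such as (10), and an induction on the gap is the usual one for Newton-type methods [9, Ch. 9], [2]. The inequalities (6) also follow from the matrix analysis in [1] and [2], and the positivity of such truncated series was studied earlier for preconditioners [10]. The identity at the end of Lemma 1 is a scalar form of the fact that the Schulz–Hotelling step $P\mapsto2P-PHP$ doubles the length of a truncated Neumann series [11], [12]. What we add is that (6), derived directly from the recursion, is all that the full theorem requires of the inner iteration.

## V. Conclusion

For local costs with bounded, uniformly positive definite, Lipschitz continuous Hessians, the global linear convergence theorem of [1] follows from two scalar inequalities and a termwise Taylor expansion. The argument enlarges the stepsize range and improves the rate. One further lemma gives the quadratic phase, with the corrections described in Remark 3.
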